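\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Storage capacity of the oscillating quantum perceptron:\\
a short proof and a corrected formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the replica symmetric storage capacity of a quantum perceptron whose activation function oscillates with frequency $\lambda$. The formula given for it by Benatti, Gharahi, Gramegna, Mancini and Parisi turns out to be incorrect for every $\lambda>0$. We evaluate the limit that defines this capacity by means of one differentiation and one application of Jensen's inequality. The result is the inverse mean squared distance of a Gaussian variable from the set of allowed fields. It is strictly larger than the earlier expression, by a factor that tends to $16$. The qualitative conclusions of those authors follow in a few lines: the capacity exceeds $2$, tends to $2$ non-analytically at zero frequency, increases, and diverges. We also show that neither formula is the exact storage threshold at high frequency.
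\end{abstract}

\tableofcontents

\section{Introduction and motivation}

A classical perceptron can store two random patterns per weight. This value was found by Cover through a counting argument~\cite{cover}, and by Gardner through the statistical mechanics of the space of weights~\cite{gardner,gd,engel}. Gardner's method has since been applied to several quantum perceptrons, with outcomes that depend on the model. No advantage appears in the continuous variable model of~\cite{bgm}. Larger capacities were reported for a quadratic readout~\cite{gratsea}, in a calculation later questioned in~\cite{pastore}, and for a periodic one~\cite{urushibata}.

Benatti, Gharahi, Gramegna, Mancini and Parisi~\cite{source} modified the architecture of~\cite{torrontegui} so that its output is a sine of tunable frequency $\lambda$. Their main result is an explicit formula for the replica symmetric capacity $\alpha_c(\lambda)$. From it they conclude that $\alpha_c\geq2$, that $\alpha_c$ tends to $2$ with all derivatives vanishing as $\lambda\to0^+$, and that $\alpha_c$ diverges as $\lambda\to\infty$. They have since studied generalization in the same model~\cite{followup}. A counterpart with binary weights is treated in~\cite{swp}.

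The aim of this work is a simpler proof of that result. \emph{The formula cannot be proved as printed, because it is false.} We therefore start from the same definition of $\alpha_c(\lambda)$, prove the correct formula for all $\lambda>0$, and recover each of the conclusions above. The evaluation takes less than a page (Appendix~\ref{app:limit}). It needs none of the Dirac combs, Riemann sums, error function asymptotics or digamma functions of~\cite[Appendices B--D]{source}.

The form of the answer is a familiar one. In replica calculations, the limit of unit overlap is usually taken by Laplace's method, which selects the allowed field nearest to a Gaussian one~\cite{gd,bouten,engel}. This rule has been used for non-convex constraints in~\cite{boffetta,pastore}, and a related mean squared distance governs the rigorous bounds of~\cite{mz} for Gaussian patterns. We claim no novelty for the rule. Our contribution is its application to the present model, with a short proof. The proof bounds the derivative in the saddle point equation directly, so no asymptotic expansion is differentiated and fields with two nearest allowed points need no separate treatment.

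\section{Basic tools}

In this section we fix the storage problem and define the quantity to be computed.

\subsection{The storage capacity problem}

Consider $p$ patterns $\x^\mu\in\{-1,1\}^N$ with labels $\xi^\mu\in\{-1,1\}$, all entries and labels being independent and unbiased. A perceptron with odd activation function $f$ and weights $\w$ stores them if $\xi^\mu f(\w\cdot\x^\mu/\|\w\|)>0$ for every $\mu$. Equivalently, $f$ is positive at each of the \emph{fields} $\xi^\mu\w\cdot\x^\mu/\|\w\|$. We write $S$ for the closure of $\{f>0\}$ and call it the set of \emph{allowed fields}.

The Gardner volume $V_N$ is the fraction of the sphere $\|\w\|^2=N$ occupied by weights that store all the patterns. As $N\to\infty$ with $p/N\to\alpha$, the \emph{exact storage threshold} is the load $\alpha$ beyond which $V_N$ typically vanishes faster than exponentially.

\subsection{The replica symmetric capacity}

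Let $\varphi(\omega)=\rme^{-\omega^2/2}/\sqrt{2\pi}$ and $D\omega=\varphi(\omega)\,\de\omega$. For an overlap $0<q<1$, set
\begin{equation}\label{eq:Psi}
\Psi(q,\omega)=\int_S\frac{\de x}{\sqrt{2\pi(1-q)}}\,
\exp\Big(-\frac{(x-\sqrt q\,\omega)^2}{2(1-q)}\Big).
\end{equation}
The replica symmetric prediction for $N^{-1}\ln V_N$ is the stationary value in $q$ of
\begin{equation}\label{eq:G}
\mathcal G(\alpha,q)=\alpha\int_\R D\omega\,\ln\Psi(q,\omega)
+\frac12\Big[\frac{q}{1-q}+\ln(1-q)\Big].
\end{equation}
Solving $\partial_q\mathcal G=0$ for the load and letting the overlap tend to one defines the \emph{replica symmetric capacity}:
\begin{equation}\label{eq:def}
\alpha_c=\lim_{q\to1^-}\alpha(q),\qquad
\alpha(q)=-\frac{q}{2(1-q)^2}\Big(\int_\R D\omega\,\partial_q\ln\Psi(q,\omega)\Big)^{-1}.
\end{equation}

\begin{remark}
The replica method, recalled in Appendix~\ref{app:replica}, is a heuristic. Here it serves only to motivate the definition~\eqref{eq:def}, and no proof below depends on it.
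\end{remark}

\section{Quantum storage capacity}

\subsection{The oscillating quantum perceptron}

In the model of~\cite{source}, a pattern is encoded in the joint eigenstate of $\bm\sigma_z=(\sigma_z^{(1)},\dots,\sigma_z^{(N)})$ with eigenvalues $x_1,\dots,x_N$. The gate
\[
U(\w,\lambda)=\exp\Big(-\frac{\mathrm i\lambda}{2\|\w\|}\,
\w\cdot\bm\sigma_z\otimes\sigma_y^{(\mathrm{out})}\Big)
\]
then rotates an output qubit, prepared in an eigenstate of $\sigma_z$, by the angle $\lambda\,\w\cdot\x/\|\w\|$. Up to an irrelevant sign, the mean value of $\sigma_x^{(\mathrm{out})}$ is the sine of this angle. Hence $f(x)=\sin(\lambda x)$, and
\begin{equation}\label{eq:S}
S=\bigcup_{k\in\Z}\big[2ka,(2k+1)a\big],\qquad a=\frac{\pi}{\lambda}.
\end{equation}
With this $S$, the substitution $x=\sqrt q\,\omega+\sqrt{1-q}\,z$ turns \eqref{eq:Psi}--\eqref{eq:def} into Eqs.~(30)--(34) of~\cite{source}. (All references to~\cite{source} are to its arXiv version.) Thus $\alpha_c(\lambda)$ denotes the same quantity here and there.

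\subsection{The capacity and its dependence on the frequency}

The following result is proved in Appendix~\ref{app:limit}.

\begin{theorem}\label{thm:main}
For every $\lambda>0$, the limit in~\eqref{eq:def} exists and satisfies
\begin{equation}\label{eq:main}
\frac1{\alpha_c(\lambda)}
=\int_\R D\omega\,\dist(\omega,S)^2
=\int_0^\infty D\omega\,\dist(\omega,a\Z)^2 .
\end{equation}
Explicitly,
\begin{equation}\label{eq:series}
\alpha_c(\lambda)=2\lambda^2\bigg(\frac{\pi^2}{12}
+\sum_{n=1}^\infty\frac{(-1)^n}{n^2}\,\rme^{-2n^2\lambda^2}\bigg)^{-1}.
\end{equation}
\end{theorem}

The dependence on the frequency can be read off from these expressions. This includes monotonicity, which in~\cite{source} is observed on a plot.

\begin{corollary}\label{cor}
The replica symmetric capacity has the following properties.
\begin{enumerate}
\item[(i)] $\alpha_c(\lambda)>2$ for all $\lambda>0$.
\item[(ii)] $\alpha_c(\lambda)\sim24\lambda^2/\pi^2$ as $\lambda\to\infty$. In particular, it diverges.
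\item[(iii)] With $\alpha_c(0)=2$, the function $\alpha_c$ is infinitely differentiable on $[0,\infty)$. All its derivatives vanish at $0$, and it is not analytic there.
\item[(iv)] $\alpha_c$ is strictly increasing.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $\omega\geq0$ we have $\dist(\omega,a\Z)\leq\omega$, with equality exactly when $\omega\leq a/2$. Moreover, $\int_0^\infty D\omega\,\omega^2=1/2$.

(ii) The sum in~\eqref{eq:series} tends to zero.

(iii) Put $\omega=au$ and $g(u)=u^2-\dist(u,\Z)^2\in[0,u^2]$. Then
\[
\frac12-\frac1{\alpha_c(\lambda)}
=\frac{\pi^3}{\sqrt{2\pi}\,\lambda^3}\int_{1/2}^\infty\de u\,g(u)\,
\rme^{-\pi^2u^2/(2\lambda^2)}.
\]
This function and each of its derivatives are finite linear combinations of terms
\[
\lambda^{-j}\int_{1/2}^\infty\de u\,u^{2l}g(u)\,\rme^{-\pi^2u^2/(2\lambda^2)}.
\]
For $\lambda\leq1$ the exponential is at most $\rme^{-\pi^2/(16\lambda^2)}\,\rme^{-\pi^2u^2/4}$, so every such term vanishes as $\lambda\to0^+$. Hence $1/\alpha_c$, and with it $\alpha_c$, extends smoothly to $0$ with vanishing derivatives. Analyticity would make $\alpha_c$ constant near $0$, contrary to (i).

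(iv) The function $\dist(\omega,a\Z)^2$ is locally Lipschitz in $a$. For $\omega\geq0$ and $|\omega-ka|<a/2$, its derivative is $2k(ka-\omega)$, of modulus at most $\omega+a/2$. We may thus differentiate~\eqref{eq:main} under the integral:
\[
\frac{\de}{\de a}\frac1{\alpha_c}
=\sum_{k=1}^\infty2k\int_0^{a/2}\de v\,v\,\big[\varphi(ka-v)-\varphi(ka+v)\big].
\]
This is positive because $\varphi$ decreases on $(0,\infty)$. Finally, $a$ decreases with $\lambda$.
\end{proof}

\subsection{Comparison with the earlier formula}

Equation~(35) of~\cite{source} asserts that the limit~\eqref{eq:def} equals
\begin{equation}\label{eq:printed}
\widetilde\alpha(\lambda)=\bigg(\sum_{k=0}^\infty\int_0^{2a}\de\omega\,
\omega^2\,\varphi(\omega+2ka)\bigg)^{-1}
=\bigg(\int_0^\infty D\omega\,\rho(\omega)^2\bigg)^{-1},
\end{equation}
where $\rho(\omega)\in[0,2a)$ is the remainder of $\omega$ modulo $2a$.

\begin{corollary}\label{cor:false}
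For every $\lambda>0$ one has $\widetilde\alpha(\lambda)<\alpha_c(\lambda)$. Moreover, $\alpha_c(\lambda)/\widetilde\alpha(\lambda)\to16$ as $\lambda\to\infty$.
\end{corollary}

\begin{proof}
Since $\omega-\rho(\omega)\in a\Z$, we have $\rho(\omega)\geq\dist(\omega,a\Z)$, with strict inequality on $(a/2,2a)$. Comparing \eqref{eq:main} and~\eqref{eq:printed} gives the first claim. For the second, the Riemann sums $2a\sum_{k\geq0}\varphi(\omega+2ka)$ tend to $1/2$ as $a\to0$, uniformly in $\omega\in[0,2a]$. Therefore $1/\widetilde\alpha\sim(4a)^{-1}(2a)^3/3=2a^2/3$, whereas $1/\alpha_c\sim a^2/24$.
\end{proof}

For example, at $\lambda=\pi$ one finds $\alpha_c\approx24.00$ and $\widetilde\alpha\approx2.67$. The discrepancy does not affect the qualitative conclusions of~\cite{source}, as Corollary~\ref{cor} shows.

\begin{remark}
The error arises in~\cite[Appendix B]{source}, where $\Psi(q,\nu\sqrt{1-q})$ is replaced by $\frac12\big(1+\operatorname{erf}(\nu/\sqrt2)\big)$. This is correct as $q\to1^-$ with $\nu$ fixed. However, it is then used for $|\nu|$ of order $(1-q)^{-1/2}$, namely on the whole range $|\omega|<2a$. There it amounts to replacing $S$ by a half-line. For instance, $\omega=-3a/2$ is the centre of the allowed interval $[-2a,-a]$. At this point $\Psi$ tends to $1$, while the approximation tends to $0$.
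\end{remark}

One may ask whether~\eqref{eq:printed}, or~\eqref{eq:series}, gives instead the exact storage threshold. The next bound, proved in Appendix~\ref{app:count}, excludes both at high frequency.

\begin{proposition}\label{prop:count}
Let $\lambda>0$ and $\alpha>1$ satisfy $\alpha>8\ln\big(\rme\,\alpha\,(3\lambda+1)\big)$. If $N\to\infty$ and $p/N\to\alpha$, the probability that some weight vector stores all the patterns tends to zero.
\end{proposition}

The exact threshold is therefore at most $9\ln\lambda$ for large $\lambda$, while $\alpha_c$ and $\widetilde\alpha$ both grow like $\lambda^2$.

\section{Conclusions and outlook}

The replica symmetric capacity of the oscillating perceptron is the inverse mean squared distance from a Gaussian field to the nearest allowed one. This description corrects the formula of~\cite{source} and gives short proofs of the properties stated there. It involves the model only through the set $S$, in agreement with the view of~\cite{source} that the enhancement is due to the activation function and is not intrinsically quantum.

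We have not determined the exact storage threshold, nor proved a lower bound for it. Proposition~\ref{prop:count} shows that the replica symmetric prediction overestimates it at high frequency. Replica symmetry is known to break for other non-monotonic perceptrons~\cite{boffetta}, and a logarithmic scale also appears in the learning transition predicted in~\cite{followup}. It would be interesting to find a matching logarithmic lower bound for storage.

\appendix

\section{Origin of the replica symmetric free energy}\label{app:replica}

For completeness, we recall the standard heuristic behind~\eqref{eq:G}; see~\cite{gardner,engel}. To average $V_N^n$, one groups $n$ weight vectors according to their overlap matrix $Q$. To exponential order, those with a given $Q$ have measure $(\det Q)^{N/2}$. Their fields on one pattern are treated as centred Gaussian variables with covariance $Q$.

If all off-diagonal entries of $Q$ equal $q$, these fields can be written as $\sqrt q\,\omega+\sqrt{1-q}\,z_\gamma$, with $\omega,z_1,\dots,z_n$ independent standard Gaussians. They all lie in $S$ with probability $\int_\R D\omega\,\Psi^n$. The exponential rate of the averaged $V_N^n$ is then taken to be the stationary value in $q$ of
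\[
\alpha\ln\int_\R D\omega\,\Psi(q,\omega)^n
+\frac12\ln\Big[(1-q)^{n-1}\big(1+(n-1)q\big)\Big].
\]
The derivative of this expression at $n=0$ is~\eqref{eq:G}.

\section{Computation of the limit \texorpdfstring{$q\to1^-$}{q to 1}}\label{app:limit}

We prove Theorem~\ref{thm:main}. Write
\[
t=1-q,\qquad y=x-\sqrt q\,\omega,\qquad d=\dist(\sqrt q\,\omega,S)\leq a/2 .
\]
At fixed $q$ and $\omega$, let $\E$ denote the average over $x\in S$ with probability density proportional to $\rme^{-y^2/(2t)}$. Differentiating the Gaussian kernel in~\eqref{eq:Psi} gives
\begin{equation}\label{eq:derivative}
-2t^2\,\partial_q\ln\Psi(q,\omega)=\E[y^2]-t-\frac{t\,\omega}{\sqrt q}\,\E[y].
\end{equation}

It remains to estimate $\E[y^2]$. Suppose that $t\leq a$. A point of $S$ nearest to $\sqrt q\,\omega$ lies in an interval of length $t$ contained in $S$, and on this interval $|y|\leq d+t$. Jensen's inequality and the relation $1-q=t$ then yield
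\[
\exp\Big(\frac{q}{2t}\,\E[y^2]\Big)
\leq\E\Big[\rme^{qy^2/(2t)}\Big]
=\frac{\int_S\de x\,\rme^{-y^2/2}}{\int_S\de x\,\rme^{-y^2/(2t)}}
\leq\frac{\sqrt{2\pi}}{t}\,\rme^{(d+t)^2/(2t)}.
\]
Taking logarithms, and noting that $|y|\geq d$ on $S$, we obtain
\begin{equation}\label{eq:sandwich}
d^2\;\leq\;\E[y^2]\;\leq\;\frac1q\Big[(d+t)^2+t\ln\frac{2\pi}{t^2}\Big].
\end{equation}

By~\eqref{eq:sandwich} and $|\E[y]|\leq\E[y^2]^{1/2}$, the right-hand side of~\eqref{eq:derivative} tends to $\dist(\omega,S)^2$ for every $\omega$ as $q\to1^-$. For $q$ near $1$ its modulus is at most $C(1+|\omega|)$, where $C$ depends only on $\lambda$. (This bound also justifies differentiating~\eqref{eq:G} under the integral.) Dominated convergence gives
\[
\frac{q}{\alpha(q)}=\int_\R D\omega\,\big(-2t^2\,\partial_q\ln\Psi\big)
\;\longrightarrow\;\int_\R D\omega\,\dist(\omega,S)^2>0,
\]
which is the first equality in~\eqref{eq:main}.

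One of the points $\pm\omega$ belongs to $S$, and the other is at distance $\dist(\omega,a\Z)$ from $S$. Hence
\[
\dist(\omega,S)^2+\dist(-\omega,S)^2=\dist(\omega,a\Z)^2,
\]
and the second equality follows. Finally, the Fourier series of $\theta^2$ on $[-\pi,\pi]$, evaluated at $\theta=2\lambda\omega$, reads
\[
\dist(\omega,a\Z)^2=\frac1{\lambda^2}\bigg(\frac{\pi^2}{12}
+\sum_{n=1}^\infty\frac{(-1)^n}{n^2}\cos(2n\lambda\omega)\bigg).
\]
It converges uniformly, and $\int_0^\infty D\omega\,\cos(2n\lambda\omega)=\frac12\rme^{-2n^2\lambda^2}$. Termwise integration proves~\eqref{eq:series}. \qed

\begin{remark}
The first equality in~\eqref{eq:main} does not use periodicity. It holds whenever $S\neq\R$ is a non-empty closed union of intervals with lengths bounded below, the dominating function being now $C(1+\omega^2)$. As a check, $S=[\kappa,\infty)$ gives Gardner's formula $1/\alpha_c=\int_{-\infty}^\kappa D\omega\,(\kappa-\omega)^2$.
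\end{remark}

\section{Upper bound on the exact storage threshold}\label{app:count}

We prove Proposition~\ref{prop:count}, which is not needed for Theorem~\ref{thm:main} or its corollaries. The argument counts regions in the manner of~\cite{cover,md}, after discarding the large fields. It uses three standard facts.
\begin{enumerate}
\item[(a)] If $X$ is a $p\times N$ matrix of independent unbiased signs and $p/N\to\alpha$, then its operator norm satisfies $\|X\|/\sqrt p\to1+\alpha^{-1/2}$ in probability~\cite{ybk}.
\item[(b)] Any $M\geq N$ affine hyperplanes divide $\R^N$ into at most $\sum_{i=0}^N\binom Mi\leq(\rme M/N)^N$ open regions~\cite{buck}.
\item[(c)] A uniformly random vector in $\{-1,1\}^p$ agrees with a fixed one in at least $3p/4$ places with probability at most $\rme^{-p/8}$~\cite{hoeffding}.
\end{enumerate}

Let $X$ have rows $\x^\mu$. Since $\alpha>1$, fact (a) gives $\|X\|\leq2\sqrt p$ with probability tending to one. Fix such an $X$, with $p\geq N$. For every unit vector $\bm u$ we have $\sum_\mu(\bm u\cdot\x^\mu)^2\leq4p$, so $|\bm u\cdot\x^\mu|<4$ for at least $3p/4$ indices $\mu$.

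Put $K=\lfloor4/a\rfloor$. Let $s(h)=\sgn\sin(\lambda h)$ for $|h|<(K+1)a$, and extend $s$ so that it is constant on each of the half-lines $h>Ka$ and $h<-Ka$. Consider the hyperplanes $\bm u\cdot\x^\mu=ka$ with $|k|\leq K$ and $1\leq\mu\leq p$. There are $p(2K+1)\leq p(3\lambda+1)$ of them, counted with multiplicity. The sign vector $\big(s(\bm u\cdot\x^\mu)\big)_{\mu=1}^p$ is constant on each of their regions.

If $\w$ stores all the patterns, then $\bm u=\w/\|\w\|$ lies on none of these hyperplanes. Since $4<(K+1)a$, the sign vector of its region agrees with the labels in at least $3p/4$ places. The labels are independent of $X$, so by (b) and (c) this has probability at most
\[
\Big(\rme\,\frac pN\,(3\lambda+1)\Big)^N\rme^{-p/8}.
\]
By the assumption on $\alpha$, this tends to zero. \qed

\end{document}
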